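\documentclass[a4paper,12pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\artanh}{\operatorname{artanh}}
\newcommand{\dK}{d_{\mathrm K}}
\newcommand{\1}{\mathbf{1}}

\title[A direct proof for the annealed dilute Curie--Weiss model]
{Stirling's formula and the annealed dilute Curie--Weiss model:
a short proof of the Berry--Esseen and crossover bounds}
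\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give one short proof of Eichelsbacher's two Kolmogorov bounds for the
magnetisation of the annealed dilute Curie--Weiss model with $p_NN\to\infty$.
The first is an $O(N^{-1/2})$ normal approximation for fixed $0<\beta<1$ and
fixed external field, with either mean-field or exact standardisation. The
second concerns $\beta=1$ and zero field. If the effective inverse temperature
satisfies $\theta_N=\sqrt N(\beta_N-1)\to c/24\ge0$, the rescaled magnetisation
is within $O(N^{-1/2}+|\theta_N-c/24|)$ of the law with density proportional to
$\exp\{cx^2/48-x^4/12\}$. We write the binomial weights by Stirling's formula
at half-integer arguments, which gives one estimate valid on the whole range of
the magnetisation, and compare them pointwise with the target density. The
proof needs no Stein equation, no auxiliary field and no division into central
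and tail regions.
\end{abstract}
\maketitle

\section{Introduction}\label{sec:introduction}

Let $\sigma\in\{-1,1\}^N$ be a spin configuration, with magnetisation
$M_N=\sigma_1+\dots+\sigma_N$. Let $\varepsilon_{ij}$, $1\le i,j\le N$, be
independent Bernoulli variables with mean $p_N\in(0,1]$; they are the edge
indicators of a directed random graph with loops. At inverse temperature
$\beta>0$ and external field $h\in\R$, the \emph{annealed dilute Curie--Weiss
model} is the law
\[
 \P(\sigma)\propto\E_\varepsilon
 \exp\Biggl\{\frac{\beta}{2p_NN}\sum_{i,j=1}^N
 \varepsilon_{ij}\sigma_i\sigma_j+hM_N\Biggr\},
\]
where $\E_\varepsilon$ is the average over the graph. We work throughout in the
\emph{dense regime} $p_NN\to\infty$.

As observed in \cite{ADS26,E26}, this average can be computed. Put
\[
 t_N=\frac{\beta}{2p_NN},\qquad A_\pm=1-p_N+p_Ne^{\pm t_N},\qquad
 \beta_N=N\log\frac{A_+}{A_-}.
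\]
The pair $(i,j)$ contributes the factor
$(A_+A_-)^{1/2}(A_+/A_-)^{\sigma_i\sigma_j/2}$. Multiplying over all pairs
gives
\begin{equation}\label{eq:CW}
 \P(\sigma)\propto\exp\Bigl\{\frac{b}{2N}M_N^2+hM_N\Bigr\}
\end{equation}
with $b=\beta_N$. We denote the law \eqref{eq:CW}, the classical Curie--Weiss
model, by $CW(b,h)$ and call $\beta_N$ the \emph{effective inverse temperature}.

Eichelsbacher \cite{E26} proved two bounds for this model in the Kolmogorov
distance $\dK(X,Y)=\sup_z|\P(X\le z)-\P(Y\le z)|$. The first concerns fixed
$0<\beta<1$ and $h\in\R$. Then $\beta_N<1$ for large $N$, and the equations
\begin{equation}\label{eq:meanfield}
 m_N=\tanh(\beta_Nm_N+h),\qquad
 \chi_N=\frac{1-m_N^2}{1-\beta_N(1-m_N^2)}
\end{equation}
determine $m_N$ and $\chi_N$ uniquely. By \cite[Theorem~3.3]{E26}, both
\begin{equation}\label{eq:standardisations}
 X_N=\frac{M_N-Nm_N}{\sqrt{N\chi_N}}\qquad\text{and}\qquad
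 Y_N=\frac{M_N-\E M_N}{\sqrt{\Var(M_N)}}
\end{equation}
are within $C(\beta,h)N^{-1/2}$ of a standard normal variable $Z$ for large
$N$. Apostel, D\"oring and Schubert \cite{ADS26} had earlier treated $Y_N$ by
cumulants when $p_N^3N^2\to\infty$.

The second bound concerns $\beta=1$ and $h=0$. For $c\ge0$ let $\xi_c$ have
density proportional to $e^{-V_c}$, where
\begin{equation}\label{eq:Vc}
 V_c(x)=\frac{x^4}{12}-\frac{c}{48}x^2 .
\end{equation}
If $\theta_N:=\sqrt N(\beta_N-1)\to c/24$, then \cite[Theorem~4.14]{E26} gives,
for large $N$,
\[
 \dK\Bigl(\frac{M_N}{N^{3/4}},\xi_c\Bigr)
 \le C(c)\Bigl\{N^{-1/2}+\Bigl|\theta_N-\frac c{24}\Bigr|\Bigr\}.
\]

The two proofs in \cite{E26} are separate applications of Stein's method. The
first combines an exchangeable-pair inequality from \cite{DE20} with a
Hubbard--Stratonovich transformation and a Laplace expansion of the mean and
variance. The second requires bounds on Stein solutions for the nonconvex
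potential $V_c$, a new exchangeable-pair theorem, and estimates for the drift,
the conditional variance and the moments. Here we derive both bounds, under the
same hypotheses, from the same two lemmas. Apart from calculus, the only input
is Stirling's formula. We do not treat the concentration inequalities,
Cram\'er-type estimates or Stein factors that \cite{E26} also contains.

For the classical model, the limit laws are found in Ellis and Newman
\cite{EN78}. Kolmogorov rates have been obtained by Stein's method
\cite{EL10,CS11,DE20} and, at the critical point, by Fourier analysis
\cite{MN15}. Barhoumi-Andr\'eani, Butzek and Eichelsbacher \cite{BBE23} use the
de Finetti measure and the Berry--Esseen theorem for independent variables.
They obtain the rate $N^{-1/2}$ at zero field, in particular for $b<1$ and for
$b=1\pm\gamma N^{-1/2}$. Rates for more general mean-field models are given in
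\cite{CR23}.

Applying Stirling's formula to the magnetisation is a classical idea; see
\cite{JKLM23} for a recent use in local limit theorems. The work closest to
ours in method is that of Can and Pham \cite{CP17}, who combine it with Riemann
sums at $b=1$, $h=0$. At that point they obtain finer information than we do,
namely the first correction term and moderate deviations. They use one estimate
for the binomial coefficients when $|M_N|<N/2$ and another elsewhere, expand
the square-root prefactor, and cut the sums again at $|M_N|=N^{5/6}$.

Our argument avoids these steps. We use Burnside's form of Stirling's formula
\cite{B17} and scale by $N+1$ instead of $N$, a device that Feller \cite{F45}
used for the binomial distribution. The prefactor then disappears, and the error
in the exponent stays bounded even at $M_N=\pm N$. Our Taylor estimates also
hold on the whole range. Consequently a single Gaussian function, multiplied by
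the desired rate, bounds the difference between the weights and the target at
every lattice point. Summing this bound controls the normalising constant, the
distribution function, the mean and the variance at once. The number of wells
of the target plays no role.

Section~\ref{sec:weights} expands $\beta_N$ and proves the two lemmas. They are
applied at high temperature in Section~\ref{sec:highT} and in the critical
window in Section~\ref{sec:critical}.

\section{The effective temperature and the magnetisation weights}
\label{sec:weights}

\subsection{Expansion of the effective temperature}

Write $p=p_N$ and $t=t_N$, so that $t\to0$ in the dense regime. Uniformly in
$p\in(0,1]$,
\[
 \tanh\frac{\beta_N}{2N}=\frac{A_+-A_-}{A_++A_-}
 =\frac{p\sinh t}{1+p(\cosh t-1)}
 =pt\Bigl\{1+\frac{1-3p}{6}\,t^2+O(t^4)\Bigr\}.
\]
Since $\artanh y=y+y^3/3+O(|y|^5)$ and $2Npt=\beta$, it follows that
\begin{equation}\label{eq:betaN}
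 \beta_N=\beta\Bigl\{1+\frac{(1-p)(1-2p)}{6}\,t^2+O(t^4)\Bigr\},
\end{equation}
in agreement with \cite[Lemma~4.1]{E26}. In particular, $\beta_N\to\beta$.

\subsection{A global formula for the weights}

From now on $n=N+1$. The possible values of $M_N/n$ are exactly the points of
the lattice $(N+2\Z)/n$ that lie in $(-1,1)$. On this interval define
\[
 I(s)=\frac{1+s}2\log(1+s)+\frac{1-s}2\log(1-s),\qquad
 G(s)=I(s)-\frac b2s^2-hs .
\]

\begin{lemma}[Magnetisation weights]\label{lem:weights}
Let $0<b\le2$, $h\in\R$ and $m\in(-1,1)$. Under $CW(b,h)$, as $s$ ranges over
all possible values of $M_N/n$,
\[
 \P(M_N=ns)\propto e^{-nG(s)-\rho(s)},\qquad\text{where}\quad
 |\rho(s)|\le\frac{C}{1-m^2}\Bigl(\frac1n+|s^2-m^2|\Bigr)
\]
and $C$ is an absolute constant. In particular, $|\rho|\le2C/(1-m^2)$.
\end{lemma}

\begin{proof}
For all integers $j\ge0$,
\[
 \log j!=(j+\tfrac12)\log(j+\tfrac12)-(j+\tfrac12)+\tfrac12\log(2\pi)
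 +O\Bigl(\frac1{j+1/2}\Bigr).
\]
For $j\ge1$ this is Stirling's formula, because
$(j+\frac12)\log(1+\frac1{2j})=\frac12+O(1/j)$. The case $j=0$ only affects the
implied constant.

If $M_N=ns$, the numbers $j_\pm=(N\pm ns)/2$ of positive and negative spins
satisfy $j_\pm+\frac12=n(1\pm s)/2$. Hence, with $\kappa_N$ independent of $s$,
\[
 \log\frac{N!}{j_+!\,j_-!}+\frac{b(ns)^2}{2N}+hns
 =\kappa_N-nG(s)+\frac{bn}{2N}s^2+O\Bigl(\frac1{n(1-s^2)}\Bigr).
\]
The left-hand side is $\log\P(M_N=ns)$ up to an additive constant. The term
$bns^2/(2N)$ differs from the constant $bnm^2/(2N)$ by at most $2|s^2-m^2|$.
For the last term, $n(1-s^2)\ge n(1-|s|)\ge1$ gives
\[
 \frac{1-m^2}{n(1-s^2)}=\frac1n+\frac{s^2-m^2}{n(1-s^2)}
 \le\frac1n+|s^2-m^2| .\qedhere
\]
\end{proof}

\subsection{From weights to Kolmogorov distance}

Let $V$ be a nonconstant real polynomial of even degree with positive leading
coefficient, and let $\xi$ have density $q\propto e^{-V}$. We shall need
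$V(x)=x^2/2$ and $V=V_c$.

\begin{lemma}[Lattice comparison]\label{lem:comparison}
Let $K\ge1$ and $\eta>0$, and let $L$ be a translate of $\delta\Z$ with
$0<\delta\le K\eta$. Let $X$ take values in a finite set $S\subset L$, with
$\P(X=x)\propto e^{-U(x)}$. Assume that
\begin{enumerate}
\item[(i)] $|U(x)-V(x)|\le K\eta(1+x^6)$ for $x\in S$;
\item[(ii)] $U(x)\ge x^2/K-K$ for $x\in S$;
\item[(iii)] $K\eta x^2\ge1$ for $x\in L\setminus S$.
\end{enumerate}
There are $\eta_0\in(0,1]$ and $C<\infty$, depending only on $V$ and $K$, such
that for $\eta\le\eta_0$,
\[
 \dK(X,\xi)+|\E X-\E\xi|+|\E X^2-\E\xi^2|\le C\eta .
\]
\end{lemma}

\begin{proof}
Enlarging $K$, we may assume that also $V(x)\ge x^2/K-K$ on $\R$. Put
$w=e^{-U}$ on $S$ and $w=0$ on $L\setminus S$. Then
\begin{equation}\label{eq:pointwise}
 |w(x)-e^{-V(x)}|\le K\eta(1+x^6)\,e^{K-x^2/K}\qquad\text{for every }x\in L.
\end{equation}
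On $S$ this follows from (i), (ii) and
$|e^{-u}-e^{-v}|\le|u-v|e^{-\min(u,v)}$. Off $S$ it follows from (iii), since
$x^2\le1+x^6$.

If $f$ is integrable and has finite total variation $\mathrm{TV}(f)$, then
\[
 \Bigl|\delta\sum_{x\in L}f(x)-\int_\R f\Bigr|
 \le\sum_{x\in L}\int_x^{x+\delta}|f(x)-f(y)|\,dy\le\delta\,\mathrm{TV}(f).
\]
Applied to $f(x)=(1+x^2)(1+x^6)e^{-x^2/K}$, this and \eqref{eq:pointwise} give
\[
 \delta\sum_{x\in L}(1+x^2)\,|w(x)-e^{-V(x)}|=O(\eta).
\]
We apply it also to $f(x)=x^je^{-V(x)}\1_{\{x\le z\}}$, whose total variation
is bounded uniformly in $z$. Together these estimates yield
\[
 \delta\sum_{x\in L,\ x\le z}x^jw(x)=\int_{-\infty}^zx^je^{-V(x)}\,dx+O(\eta),
 \qquad j=0,1,2,
\]
uniformly in $z\in(-\infty,\infty]$. Divide by the case $j=0$, $z=\infty$, in
which the left-hand side is at least $\frac12\int e^{-V}$ if $\eta_0$ is small.
This gives $\E[X^j\1_{\{X\le z\}}]=\E[\xi^j\1_{\{\xi\le z\}}]+O(\eta)$, which
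contains all three assertions.
\end{proof}

To change the normalisation we use, for any random variable $X$, $a\in\R$ and
$\lambda>0$,
\begin{equation}\label{eq:affine}
\begin{split}
 \dK(a+\lambda X,\xi)
 &\le\dK(X,\xi)+\dK(\lambda\xi,\xi)+\dK(a+\xi,\xi)\\
 &\le\dK(X,\xi)+|\log\lambda|\sup_x|xq(x)|+|a|\sup_xq(x).
\end{split}
\end{equation}
The first line is the triangle inequality together with the invariance of $\dK$
under increasing affine maps. The second is the mean-value theorem for
$u\mapsto\P(\xi\le e^uz)$ and $u\mapsto\P(\xi\le z+u)$.

\section{Normal approximation at high temperature}\label{sec:highT}

\begin{theorem}[Berry--Esseen bound; {\cite[Theorem~3.3]{E26}}]
\label{thm:highT}
Fix $0<\beta<1$ and $h\in\R$, and suppose that $p_NN\to\infty$. There is
$C=C(\beta,h)$ such that the variables \eqref{eq:standardisations} satisfy, for
all sufficiently large $N$,
\[
 \dK(X_N,Z)\le\frac C{\sqrt N},\qquad \dK(Y_N,Z)\le\frac C{\sqrt N}.
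\]
\end{theorem}

\begin{proof}
Write $b=\beta_N$, $m=m_N$ and $\chi=\chi_N$. By \eqref{eq:betaN} and
\eqref{eq:meanfield}, for large $N$,
\[
 0<b\le\frac{1+\beta}2,\qquad |m|\le\tanh(1+|h|),\qquad
 1-m^2\le\chi\le\frac1{1-b}.
\]
All constants below therefore depend only on $\beta$ and $h$. We have
\[
 G'(s)=\artanh s-bs-h,\qquad G''(s)=\frac1{1-s^2}-b\ge1-b,\qquad
 |G'''(s)|\le\frac2{(1-s^2)^2},
\]
so \eqref{eq:meanfield} says that $G'(m)=0$ and $G''(m)=1/\chi$. Let $|s|<1$
and $y_u=(1-u)m+us$ for $0\le u\le1$. By concavity,
$1-y_u^2\ge(1-u)(1-m^2)$. Taylor's formula with integral remainder thus gives
\begin{equation}\label{eq:Taylor}
 \Bigl|G(s)-G(m)-\frac{(s-m)^2}{2\chi}\Bigr|
 \le|s-m|^3\int_0^1\frac{(1-u)^2}{(1-y_u^2)^2}\,du
 \le\frac{|s-m|^3}{(1-m^2)^2}.
\end{equation}

The variable $X=(M_N-nm)/\sqrt{n\chi}$ takes the values
$x=\sqrt{n/\chi}\,(s-m)$. By Lemma~\ref{lem:weights},
$\P(X=x)\propto e^{-U(x)}$ with $U(x)=n\{G(s)-G(m)\}+\rho(s)$, where $|\rho(s)|$
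is bounded both by $C$ and by $Cn^{-1/2}(1+|x|)$. From \eqref{eq:Taylor} and
$G''\ge1-b$ we get
\[
 \Bigl|U(x)-\frac{x^2}2\Bigr|\le\frac{C(1+|x|+|x|^3)}{\sqrt n},\qquad
 U(x)\ge\frac{(1-b)\chi}2\,x^2-C .
\]
The lattice of $X$ has mesh $2/\sqrt{n\chi}$. Its points outside the range of
$X$ correspond to $|s|\ge1$, so they satisfy $x^2\ge n(1-|m|)^2/\chi$. Hence
Lemma~\ref{lem:comparison} applies with $V(x)=x^2/2$, $\eta=n^{-1/2}$ and
$K=K(\beta,h)$, and gives
\[
 \dK(X,Z)+|\E X|+|\Var(X)-1|\le Cn^{-1/2}.
\]
Both claims now follow from \eqref{eq:affine}, because
\[
 X_N=\sqrt{\frac nN}\,X+\frac m{\sqrt{N\chi}},\qquad
 Y_N=\frac{X-\E X}{\sqrt{\Var(X)}} .\qedhere
\]
\end{proof}

\section{The crossover at nominal criticality}\label{sec:critical}

\begin{theorem}[Crossover bound; {\cite[Theorem~4.14]{E26}}]
\label{thm:crossover}
Let $\beta=1$, $h=0$ and $p_NN\to\infty$. Suppose that
$\theta_N=\sqrt N(\beta_N-1)\to c/24$ for some fixed $c\ge0$. There is $C=C(c)$
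such that, for all sufficiently large $N$,
\[
 \dK\Bigl(\frac{M_N}{N^{3/4}},\xi_c\Bigr)
 \le C\Bigl\{N^{-1/2}+\Bigl|\theta_N-\frac c{24}\Bigr|\Bigr\}.
\]
\end{theorem}

\begin{proof}
Put $b=\beta_N$ and $\eta=n^{-1/2}+|\theta_N-c/24|$, so that $b\to1$ and
$\eta\to0$. We take $N$ large, and constants depend only on $c$. The number
$\theta=\sqrt n(b-1)=\theta_N\sqrt{n/N}$ satisfies $|\theta-c/24|\le C\eta$.
The series $I(s)=\sum_{j\ge1}s^{2j}/\{2j(2j-1)\}$ has positive coefficients
with sum $\log2<1$. Therefore
\[
 0\le I(s)-\frac{s^2}2-\frac{s^4}{12}\le s^6,\qquad |s|<1 .
\]

The variable $X=M_N/n^{3/4}$ takes the values $x=n^{1/4}s$. By
Lemma~\ref{lem:weights} with $m=0$, $\P(X=x)\propto e^{-U(x)}$, where
\[
 U(x)=nG(s)+\rho(s)=\frac{x^4}{12}-\frac\theta2x^2+R(x)+\rho(s),\qquad
 0\le R(x)\le\frac{x^6}{\sqrt n},
\]
and $|\rho(s)|$ is bounded both by $C$ and by $Cn^{-1/2}(1+x^2)$. With $V_c$
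from \eqref{eq:Vc}, it follows that
\[
 |U(x)-V_c(x)|\le C\eta(1+x^6),\qquad
 U(x)\ge\frac{x^4}{12}-Cx^2-C\ge x^2-C' .
\]
The lattice of $X$ has mesh $2n^{-3/4}\le2\eta$, and its points outside the
range of $X$ satisfy $x^2\ge\sqrt n\ge1/\eta$. Lemma~\ref{lem:comparison} gives
$\dK(X,\xi_c)\le C\eta$. It remains to apply \eqref{eq:affine} with $a=0$ and
$\lambda=(n/N)^{3/4}$.
\end{proof}

The hypothesis on $\theta_N$ can be checked from $r_N=p_N^4N^3$. This recovers
the limit laws of \cite[Corollary~4.16]{E26}.

\begin{corollary}[Dilution regimes]\label{cor:regimes}
Let $\beta=1$, $h=0$ and $p_NN\to\infty$.
\begin{enumerate}
\item If $r_N\to\infty$, then
$\dK(M_N/N^{3/4},\xi_0)=O(N^{-1/2}+r_N^{-1/2})$.
\item If $r_N\to c^{-2}$ with $0<c<\infty$, then $\dK(M_N/N^{3/4},\xi_c)\to0$.
\end{enumerate}
\end{corollary}

\begin{proof}
Since $\sqrt N\,t_N^2=1/(4\sqrt{r_N})$, expansion \eqref{eq:betaN} gives
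\[
 \theta_N=\frac{(1-p_N)(1-2p_N)+o(1)}{24\sqrt{r_N}} .
\]
In the first case $\theta_N=O(r_N^{-1/2})$. In the second, $p_N\to0$ and so
$\theta_N\to c/24$. Theorem~\ref{thm:crossover} applies in both.
\end{proof}

\begin{remark}
The graph enters the proofs only through $\beta_N$. Thus
Theorem~\ref{thm:highT} holds for $CW(\beta_N,h)$ along any sequence
$\beta_N\to\beta\in(0,1)$. Likewise, Theorem~\ref{thm:crossover} holds for
$CW(\beta_N,0)$ along any sequence with $\sqrt N(\beta_N-1)\to c/24$. Here $c$
may be any real number, since its sign was not used.
\end{remark}

\end{document}
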